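# THE PRICE OF MIS-SPECIFICATION: MINIMAX REGRET UNDER CONVEX CONSTRAINTS AND IN MULTIVARIATE ISOTONIC REGRESSION WITH DEPENDENT GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of an estimator is its squared-error risk minus the squared distance from the true regression function to the model. For a fixed design and Gaussian errors with known, well-conditioned covariance, we determine the minimax regret over all estimators for every closed convex model, up to constant factors and an additive term of the order of the error variance. It is given by an energy integral and equals the critical level of a goodness-of-fit problem. For models with entropy exponent $p>2$, the worst-case regret per observation has order $n^{-4/(3p+2)}$, smaller than the $n^{-1/p}$ guaranteed by least squares. We also find the exact order, with unknown Gaussian covariance, for isotonic regression on dyadic grids in dimension $d\ge3$ when the range-to-noise ratio lies between $n^{-1/d}$ and $1$. There least squares is optimal if the covariance is merely bounded, and loses a power of that ratio if the errors are also stationary.

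## 1. Introduction

Shape restrictions enter statistical models through scientific reasoning. Output should grow with each input, and toxicity with the dose of each drug. Such reasoning is rarely exact, and neighbouring measurements are rarely independent. With these concerns in mind, Bagchi and Dhar [1] studied multivariate isotonic least squares when the regression function need not be monotone and the errors are stationary and mixing. Their subject was convergence to the closest monotone function.

This raises a quantitative question. If the model may be wrong, how nearly can any estimator match the accuracy of its best member, and is least squares the way to do it? We answer the first part for every convex model when the errors are Gaussian with known, well-conditioned covariance. For the isotonic model we answer both parts with unknown covariance as well. The two difficulties raised in [1] turn out to interact: ignorance of the covariance costs nothing when the model is right, but it changes the optimal rate when the model may be wrong.

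### 1.1. Literature Review and Major Contribution.

For correctly specified models, the minimax risk is governed by local metric entropy. This principle goes back to Le Cam and to Birgé [5], and Neykov [18] proved it for all bounded convex sets in the Gaussian sequence model. Least squares is governed instead by local Gaussian widths [7, 19]. For multivariate isotonic regression, [13] gave the rate $n^{-1/d}$ up to logarithms, and [8] studied the dependence on the range.

Under mis-specification, [2] bounded the regret of least squares, [3] studied minimax regret for univariate shape constraints, and [10] computed low-noise limits. For random designs and entropy exponent $p>2$, [20] obtained regret $n^{-1/p}$ and showed that regret can be of larger order than risk. Also for random designs, [22] showed that leaving a convex model can improve on least squares. The regret for sequential prediction under logarithmic loss, a different quantity, was characterized in [17]. We know of no earlier characterization of the minimax regret under squared loss for general convex sets.

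Our main contribution is such a characterization (Theorem 2.3). Its proof yields a fact of independent interest: for every set of Gaussian alternatives, the classical second moment bound for signal detection [14] is sharp up to an absolute factor in the signal strength (Proposition 4.1). We then obtain exact orders for the isotonic model (Theorem 2.4), and for entropy and Hölder classes (Proposition 2.6).

### 1.2. Mathematical Challenges.

Three obstacles arise. First, the squared distance to the model is arbitrarily large and must appear with coefficient exactly one. The usual passage from tests to estimators [5] loses that coefficient. We instead reveal the data gradually, as in stochastic localization [9], and show that the Bayes regret contracts over time intervals of summable length.

Second, a likelihood ratio with a large second moment need not give a good test, because the moment may come from a rare event. We pass to a single Hermite component and then enlarge its rejection region. Hermite expansions, hypercontractivity and the Paley–Zygmund inequality are familiar from the low-degree method [16], and the enlargement is a Gaussian version of blowing up in information theory.

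Third, the least favourable departure from monotonicity lies on a monotone surface that must itself be hard to locate. We construct a random surface with many scales and bound its intersections by the idea of local nondeterminism [4].

### 1.3. Organization of the Article.

Section 2.1 sets out the model and the estimators. Section 2.2 defines the geometric quantities, Section 2.3 the classes of errors, and Section 2.4 states the results. Section 3 discusses their scope. All proofs are in Section 4.

## 2. Model and Main Result

### 2.1. Model and Its Estimator.

We observe $y_{\mathbf i}=m(\mathbf x_{\mathbf i})+\epsilon_{\mathbf i}$ at $n$ fixed points, with no assumption on $m$. In vector form,

$$y=\theta+\epsilon,\qquad \theta\in\mathbb R^n,\quad \epsilon\sim N(0,\Sigma).$$

Let $|\cdot|$ be the Euclidean norm. For a model $K\subset\mathbb R^n$ and a class $\mathcal S$ of covariance matrices, the *minimax regret* is

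$$\mathcal R(K,\mathcal S)=\inf_{\hat\theta}\ \sup_{\theta\in\mathbb R^n,\ \Sigma\in\mathcal S}\Big\{E|\hat\theta-\theta|^2-\operatorname{dist}^2(\theta,K)\Big\}.$$

The infimum is over all estimators, whether or not they take values in $K$. Thus $\mathcal R/n$ is the smallest possible uniform remainder in a sharp oracle inequality for the average squared error. It increases with $K$ and with $\mathcal S$. We write $\mathcal R(K,\Sigma)$ when $\mathcal S=\{\Sigma\}$.

For the isotonic model, take $\mathbf x_{\mathbf i}=\mathbf i/N$ with $\mathbf i\in\{1,\dots,N\}^d$, where $N$ is a power of two and $n=N^d$. Let $\mathcal M_V$ be the set of coordinatewise non-decreasing arrays with values in $[0,V]$. The *least squares estimator* is the projection of $y$ on $\mathcal M_V$.

For a power of two $\ell\le N$, partition the grid into cubes of side $\ell$. Let $P_\ell$ average over each cube, and put $Q_\ell=P_\ell-P_{2\ell}$ for $\ell<N$. The $Q_\ell$ and $P_N$ are mutually orthogonal projections with sum $I$.

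An *upper set* is a set $U$ with non-decreasing indicator. It *cuts* a cube if the cube meets both $U$ and its complement. By Lemma 4.5, an upper set cuts at most $(N/t)^d-(N/t-1)^d$ cubes of side $t$. Enlarge each possible collection of cut cubes, in some fixed way, to exactly this number. Let $\mathcal B_t$ be the family of the resulting unions of cubes.

Given $V$ and a noise level $\sigma\ge V$, we define a new estimator.

**Step 1:** Let $t$ be the largest power of two not exceeding $(\sigma/V)^{4/(3d-2)}$. Let $\hat u_t$ be the least squares fit among the members of $\mathcal M_V$ that are constant on cubes of side $t$.

**Step 2:** For each power of two $\ell<t$, let $\hat B_\ell\in\mathcal B_t$ maximize $|1_BQ_\ell y|$. Set

$$\tilde\theta=\hat u_t+\sum_{\ell<t}a_\ell\,1_{\hat B_\ell}Q_\ell y,\qquad a_\ell=\tfrac12(\ell/t)^{d/2}\,\ell^{(2-d)/4}. \tag{2.1}$$

In words, a small fraction of the residual is restored along the monotone surface where the residual is largest.

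### 2.2. Basic Concepts.

Throughout, $g$ is a standard Gaussian vector with law $\gamma$. For $u\in K$, put

$$G_u(z)=|z|^2-\operatorname{dist}^2(u+z,K)=\sup_{v\in K}\big\{2\langle z,v-u\rangle-|v-u|^2\big\}.$$

This is the amount by which $u$ is worse than the best member of $K$ when the truth is $u+z$.

**Definition 2.1.** The *energy* of $\Theta\subset\mathbb R^n$ is

$$\mathcal E(\Theta)=\inf_\pi\ \log\iint e^{\langle z,z'\rangle}\,d\pi(z)\,d\pi(z'),$$

where $\pi$ ranges over finitely supported probability measures on $\Theta$, and $\mathcal E(\emptyset)=\infty$. We call $\Theta$ *$k$-detectable* if some Borel set $\mathcal A$ satisfies

$$P(g\in\mathcal A)\le e^{-k}\qquad\text{and}\qquad P(z+g\notin\mathcal A)\le e^{-k}\ \text{ for all }z\in\Theta .$$

**Definition 2.2.** With $C_0=10^7$, let

$$\kappa(K)=\sup\Big(\{1\}\cup\big\{k\ge1:\ \mathcal E(\{G_u\ge10k\})\le k\text{ for some }u\in K\big\}\Big),$$

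$$\tau(K)=\inf\big\{k\ge1:\ \{G_u\ge C_0k\}\text{ is }k\text{-detectable for every }u\in K\big\}.$$

The number $\kappa$ is defined by distances and inner products alone. The number $\tau$ is the level at which one can test "$u$ is the truth" against "some member of $K$ is substantially better than $u$". No attempt is made to optimize numerical constants.

**Example:** Let $K$ be the centred ball of radius $b\le\sqrt n$, and let $\Sigma\preceq I$. The usual regret bound for least squares is $2b\sqrt n$. For $0<a\le1$ and $x\ge0$,

$$(1-a)^2(x+b)^2\le x^2+b^2/a. \tag{2.2}$$

Hence the estimator $ay$ has regret at most $b^2/a+a^2n$. For $a=(b^2/n)^{1/3}$ this equals $2b^{4/3}n^{1/3}$, which is much smaller when $b\ll\sqrt n$.

### 2.3. Dependence Structure: Known, Stationary and Arbitrary Covariance.

Besides a single known covariance, we consider

$$\mathcal S_{\rm all}=\{\Sigma:\ \Sigma\preceq\sigma^2I\},\qquad \mathcal S_{\rm st}=\{\Sigma\in\mathcal S_{\rm all}:\ \Sigma_{\mathbf i\mathbf j}\text{ depends only on }\mathbf i-\mathbf j\}.$$

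The class $\mathcal S_{\rm st}$ covers every stationary Gaussian field whose covariances have absolute sum at most $\sigma^2$. No mixing rate is assumed.

### 2.4. Minimax Regret: Characterization.

The two theorems use the following conditions, respectively.

**(C1)** $K$ is non-empty, closed and convex, and $\Sigma$ is known with $\sigma^2I\preceq\Sigma\preceq\lambda\sigma^2I$.

**(C2)** $d\ge3$, $N$ is a power of two exceeding a constant $N_0(d)$, and $\nu=V/\sigma$ satisfies $1/N\le\nu\le1$.

For a stationary field, the bounds on $\Sigma$ in (C1) hold with $\lambda$ independent of $n$ whenever the spectral density is bounded away from zero and infinity.

**Theorem 2.3.** *There is an absolute constant $C$ such that, under (C1),*

$$\tau(K/\sigma)\ \le\ \kappa(K/\sigma)\ \le\ \max\Big\{1,\frac{\mathcal R(K,\Sigma)}{\sigma^2}\Big\}\ \le\ C\lambda\,\tau(K/\sigma).$$

Thus estimation under mis-specification is exactly as hard as testing a single candidate against all truths for which it is a poor choice. No covering number appears, and $K$ need not be bounded.

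**Theorem 2.4.** *Under (C2), with constants depending only on $d$:*

*(a) For independent or for unknown stationary errors,*

$$\frac{\mathcal R(\mathcal M_V,\sigma^2I)}n\ \asymp\ \frac{\mathcal R(\mathcal M_V,\mathcal S_{\rm st})}n\ \asymp\ \sigma^2n^{-1/d}\,\nu^{\frac{4(d-1)}{3d-2}},$$

*and the estimator (2.1) attains this order.*

*(b) For arbitrary unknown covariance, $\mathcal R(\mathcal M_V,\mathcal S_{\rm all})/n\asymp\sigma^2n^{-1/d}\nu$. The lower bound needs only diagonal covariances between $\sigma^2I/2$ and $\sigma^2I$.*

*(c) Over each of $\{\sigma^2I\}$, $\mathcal S_{\rm st}$ and $\mathcal S_{\rm all}$, the maximal regret of the least squares estimator, divided by $n$, has order $\sigma^2n^{-1/d}\nu$.*

*Remark 2.5.* If $\theta$ is known to lie in $\mathcal M_V$, the minimax risk per observation has order $\sigma^2n^{-1/d}\nu^{2-2/d}$ (see [8] for independent errors). This order is the same for all three covariance classes; see the end of Section 4.3.1. For $d=3$ the exponents of $\nu$ are as follows, a larger exponent meaning a smaller error.

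| | Stationary errors | Arbitrary bounded covariance |
|---|---|---|
| Correct model (risk) | $4/3$ | $4/3$ |
| Possibly wrong model (regret) | $8/7$ | $1$ |

These orders differ only as $\nu\to0$. The next result gives polynomial effects at a fixed noise level. Let $\mathcal N(K,\delta)$ be the Euclidean covering number. For $0<\alpha\le1$, let $\mathcal H_\alpha$ be the set of arrays on the dyadic grid with $|v_{\mathbf i}|\le1$ and $|v_{\mathbf i}-v_{\mathbf j}|\le\|\mathbf x_{\mathbf i}-\mathbf x_{\mathbf j}\|_\infty^\alpha$.

**Proposition 2.6.** *Let $\sigma=1$, let $\mathcal S$ be $\{I\}$ or $\mathcal S_{\rm all}$, and let $n$ be large.*

*(a) Let $p>2$. If $\log\mathcal N(K,\delta\sqrt n)\le\delta^{-p}$ for all $\delta>0$, then $\mathcal R(K,\mathcal S)/n\le C_p\,n^{-4/(3p+2)}$. For each large $n$, some convex $K$ satisfying this entropy bound attains this order.*

*(b) With constants depending on $d$ and $\alpha$, $\mathcal R(\mathcal H_\alpha,\mathcal S)/n$ has order $n^{-2\alpha/(2\alpha+d)}$ if $d<4\alpha$, and order $n^{-4\alpha/(3d)}$ if $d>4\alpha$.*

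The rate in (a) lies strictly between the well-specified rate $n^{-2/(p+2)}$ and the chaining rate $n^{-1/p}$. By (b), mis-specification is free for Hölder classes throughout $d<4\alpha$, well past the Donsker boundary $d=2\alpha$.

## 3. Concluding Remarks

Local entropy measures the difficulty of a correct convex model. Under (C1), the energy $\kappa$ does the same for a model that may be wrong. In the isotonic problem, Theorem 2.4 identifies a setting in which least squares cannot be improved: the model is in doubt and the errors are not known to be stationary.

The results have limits. The errors are Gaussian, so the heavy-tailed errors allowed in [1] are not covered. The estimator behind Theorem 2.3 comes from a minimax argument and is not explicit. The estimator (2.1) is explicit, but it uses $V$ and $\sigma$ and is generally not monotone. We do not have a formula for $\mathcal R(K,\mathcal S_{\rm all})$ for general convex $K$, and Theorem 2.4 shows that it cannot be $\kappa$.

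## 4. Technical Details and Proofs

By scaling we take $\sigma=1$.

### 4.1. Geometric Characterization of Detectable Sets.

We use three standard Gaussian facts [6, 15].

(G1) A polynomial $f$ of degree at most $D$ satisfies $Ef(g)^4\le9^D(Ef(g)^2)^2$.

(G2) If $f$ lies in the $D$-th Hermite space, then $E\|\nabla^jf(g)\|_{\rm HS}^2\le D^jEf(g)^2$.

(G3) If $\gamma(S)\ge e^{-a}$, then $P\big(\operatorname{dist}(g,S)>\sqrt{2a}+\sqrt{2k}\big)\le e^{-k}$.

The energy decreases as the set grows, and Jensen's inequality gives

$$\mathcal E(c\Theta)\ge c^2\mathcal E(\Theta)\qquad(c\ge1). \tag{4.1}$$

**Proposition 4.1.** *Let $\Theta\subset\mathbb R^n$, $k\ge1$ and $C_1=20e^3$.*

*(a) If $\mathcal E(\Theta)\ge k$, then $C_1\Theta$ is $k$-detectable.*

*(b) If $\Theta$ is $k$-detectable, then $\mathcal E(4\Theta)\ge k$.*

*Proof.* Assume $\Theta\neq\emptyset$. Let $L_z(x)=e^{\langle z,x\rangle-|z|^2/2}$. In $L^2(\gamma)$ we have $\langle L_z,L_{z'}\rangle=e^{\langle z,z'\rangle}$ and $\langle f,L_z\rangle=Ef(z+g)$.

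(a) Let $F$ be the element of least norm in the closed convex hull of $\{L_z:z\in2\Theta\}$. By (4.1), $\|F\|^2\ge e^{4k}$. The projection theorem gives $\langle F,L_z\rangle\ge\|F\|^2$. Hence $f=F/\|F\|$ has norm one and

$$Ef(z+g)\ge e^{2k}\qquad(z\in2\Theta).$$

Write $f=\sum_{D\ge0}f_D$ for its Hermite decomposition, and put $q_D(z)=Ef_D(z+g)$. The generating function of the Hermite polynomials shows that $q_D$ is homogeneous of degree $D$. Since $|q_0|\le1$, we have $\sum_{D\ge1}q_D(z)\ge e^{2k}/2$. So for each $z\in2\Theta$ there is $D\ge1$ with $q_D(z)\ge2^{-D-1}e^{2k}$. With $\Lambda=10e^3$, this gives

$$q_D(\Lambda z)\ge2T_D,\qquad T_D:=\tfrac14(\Lambda/2)^De^{2k}.$$

Apply the Paley–Zygmund inequality and (G1) to the square of the polynomial $f_D(\Lambda z+g)$, whose $L^2$ norm is at least $2T_D$. We get

$$P\big(|f_D(\Lambda z+g)|\ge T_D\big)\ge\tfrac9{16}\,9^{-D}\ge e^{-3D}.$$

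Let $\rho_D=\sqrt{6D}+\sqrt{2k}$ and

$$\mathcal A_D=\Big\{x:\ \max_{|w|\le\rho_D}|f_D(x+w)|\ge T_D\Big\},\qquad\mathcal A=\bigcup_{D\ge1}\mathcal A_D .$$

The set $\mathcal A$ does not depend on $z$, and (G3) gives $P(\Lambda z+g\notin\mathcal A)\le e^{-k}$.

It remains to bound $\gamma(\mathcal A)$. By Taylor's formula and (G2),

$$E\max_{|w|\le\rho_D}|f_D(g+w)|\le\sum_{j\ge0}\frac{\rho_D^{\,j}D^{j/2}}{j!}=e^{\rho_D\sqrt D}\le e^{3D+k}.$$

Markov's inequality gives $\gamma(\mathcal A_D)\le4\cdot5^{-D}e^{-k}$. Summing over $D$ yields $\gamma(\mathcal A)\le e^{-k}$.

(b) Let $\mathcal A$ detect $\Theta$, and let $L=\int L_z\,d\pi$ for a prior $\pi$ on $\Theta$. Then $1-e^{-k}\le\langle L,1_{\mathcal A}\rangle\le\|L\|e^{-k/2}$. Hence $\mathcal E(\Theta)\ge k+2\log(1-e^{-1})\ge k/16$. Now use (4.1). □

### 4.2. Proof of Theorem 2.3.

#### 4.2.1. Outline of the Proof.

We first show that a prior of small energy forces a large regret. We then show that, when no such prior exists, the Bayes regret of every prior falls quickly as information accumulates. Two tools serve both parts.

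For $u\in K$ and $r>0$, let

$$h_{u,r}(z)=r^{-1}\max\{\langle z,v-u\rangle:\ v\in K,\ |v-u|\le r\}.$$

This function is non-negative and positively homogeneous. By convexity of $K$, every $v\in K$ satisfies $\langle z,v-u\rangle\le\max(r,|v-u|)\,h_{u,r}(z)$. Therefore

$$2r\,h_{u,r}-r^2\ \le\ G_u\ \le\ h_{u,r}^2+r^2. \tag{4.2}$$

For a finitely supported random vector $z$ independent of $g$, let $\mathrm{KL}(z)$ be the relative entropy of the law of $z+g$ with respect to $\gamma$. The I-MMSE formula [12] can be written as

$$\mathrm{KL}(\sqrt\delta\,z)=\frac12\int_0^\delta F_z(s)\,ds,\qquad F_z(s)=E\big|E(z\mid\sqrt s\,z+g)\big|^2, \tag{4.3}$$

and $F_z$ is non-decreasing.

#### 4.2.2. The Lower Bound.

Suppose that $\theta=u+w$ is random and that $v\in K$ is jointly distributed with it. The Bayes risk is $E|w|^2-E|E(w\mid y)|^2$, and $\operatorname{dist}(\theta,K)\le|\theta-v|$. So every estimator has average regret at least

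$$E\big\{2\langle w,v-u\rangle-|v-u|^2\big\}-E|E(w\mid y)|^2. \tag{4.4}$$

This remains true when $\Sigma$ is also drawn at random.

**Lemma 4.2.** *Let $u\in K$. Let $(z,v)$ be finitely supported with $v\in K$, and let $z'$ be an independent copy of $z$. Then*

$$\mathcal R(K,I)\ge E\big\{\sqrt2\,\langle z,v-u\rangle-|v-u|^2\big\}-2\log Ee^{\langle z,z'\rangle}.$$

*Proof.* Take $w=z/\sqrt2$ in (4.4). By (4.3), $E|E(w\mid y)|^2=\frac12F_z(\frac12)\le2\,\mathrm{KL}(z)$. If $L$ is the density of $z+g$ with respect to $\gamma$, Jensen's inequality gives $\mathrm{KL}(z)\le\log\|L\|^2=\log Ee^{\langle z,z'\rangle}$. □

#### 4.2.3. The Upper Bound.

**Proposition 4.3.** *Let $K$ be closed and convex and let $r,A\ge1$. Suppose that $\mathcal E(\{h_{u,r}\ge Ar\})\ge r^2$ for every $u\in K$. Put $B=16C_1^2A^2$. Then $\mathcal R(K,\lambda I)\le4B^2\lambda r^2$ for all $\lambda\ge1$.*

*Proof.* **Step 1:** We claim that, for every $u\in K$ and every finitely supported $z$,

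$$E\,h_{u,r}(z)^2\le B\big(r^2+\mathrm{KL}(z)\big). \tag{4.5}$$

Write $h=h_{u,r}$ and $k_j=4^jr^2$ for $j\ge0$. By (4.1) and Proposition 4.1(a), the set $\{h\ge2^jC_1Ar\}$ is $k_j$-detectable, say by $\mathcal A_j$. Put $W=\frac12\sup_jk_j1_{\mathcal A_j}$. Then

$$Ee^{W(g)}\le1+\sum_{j\ge0}e^{-k_j/2}\le2.$$

For a fixed $z$ with $h(z)\ge C_1Ar$, take the largest $j$ with $h(z)\ge2^jC_1Ar$. Then

$$EW(z+g)\ge k_j/4\ge h(z)^2/(16C_1^2A^2).$$

So every fixed $z$ satisfies $h(z)^2\le C_1^2A^2\{r^2+16\,EW(z+g)\}$. For random $z$, the Donsker–Varadhan inequality gives $EW(z+g)\le\mathrm{KL}(z)+\log2$. Since $r\ge1$, (4.5) follows.

**Step 2:** Give $\theta$ any finitely supported prior. Let $Y_s=s\theta+\beta_s$, where $\beta$ is an independent standard Brownian motion in $\mathbb R^n$. Let $\bar\theta_s$ be the posterior mean given the path up to time $s$, and put

$$\Psi(s)=E|\theta-\bar\theta_s|^2-E\operatorname{dist}^2(\theta,K).$$

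Since $Y_s$ is sufficient, $\Psi(s)$ is the Bayes regret for covariance $I/s$. The function $\Psi$ is finite and non-increasing, and $\Psi(s)-\Psi(s+\delta)=E|\bar\theta_{s+\delta}-\bar\theta_s|^2$.

Fix $s$. Let $z=\theta-\bar\theta_s$, and let $u$ be the projection of $\bar\theta_s$ on $K$. For $v\in K$ we have $|v-\bar\theta_s|\ge|v-u|$, so

$$|z|^2-|\theta-v|^2=2\langle z,v-\bar\theta_s\rangle-|v-\bar\theta_s|^2\le2\langle z,u-\bar\theta_s\rangle+G_u(z).$$

The first term on the right has mean zero. By (4.2),

$$\Psi(s)\le E\,h_{u,r}(z)^2+r^2. \tag{4.6}$$

**Step 3:** Let $0<\delta\le1$ and condition on the path up to time $s$. Then $u$ is fixed and $z$ is finitely supported. Observing the path until time $s+\delta$ is equivalent to observing $\sqrt\delta z+g$.

By (4.3), the conditional value of $\mathrm{KL}(\sqrt\delta z)$ has mean at most $\frac\delta2\{\Psi(s)-\Psi(s+\delta)\}$. Apply (4.5) conditionally to $\sqrt\delta z$, use homogeneity, and insert the result in (4.6). This gives

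$$\Psi(s)\le\frac{2Br^2}\delta+\frac B2\big\{\Psi(s)-\Psi(s+\delta)\big\},$$

that is,

$$\Psi(s+\delta)\le\Big(1-\frac2B\Big)\Psi(s)+\frac{4r^2}\delta. \tag{4.7}$$

**Step 4:** Put $x_j=4B^2\lambda r^2(1-1/B)^{-j}$ and $\delta_j=4Br^2/x_j\le1$. By (4.7), for $j\ge1$,

$$\Psi(s)\le x_j\quad\Longrightarrow\quad\Psi(s+\delta_j)\le x_{j-1}.$$

Choose $J$ with $\Psi(0)\le x_J$ and apply this for $j=J,\dots,1$. The total time used is at most $\sum_{j\ge1}\delta_j\le1/\lambda$, whatever $J$ is. Hence $\Psi(1/\lambda)\le x_0=4B^2\lambda r^2$. The prior was arbitrary, so Lemma 4.4 completes the proof. □

#### 4.2.4. Final Part: Proof of Theorem 2.3.

One can add independent Gaussian noise to the data, and randomization does not help under a convex loss. Hence

$$\mathcal R(K,I)\le\mathcal R(K,\Sigma)\le\mathcal R(K,\lambda I).$$

Below, $r=\sqrt k$.

*First inequality.* Let $k>\kappa(K)$ and $u\in K$. By (4.2), $\{h_{u,r}\ge6r\}\subset\{G_u\ge10k\}$, so the former set has energy at least $k$. By Proposition 4.1(a), $\{h_{u,r}\ge6C_1r\}$ is $k$-detectable. By (4.2) it contains $\{G_u\ge C_0k\}$, because $36C_1^2+1\le C_0$. Hence $\tau(K)\le k$.

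*Second inequality.* Suppose $\mathcal E(\{G_u\ge10k\})\le k$. On this set $h_{u,r}\ge3r$, by (4.2). Apply Lemma 4.2 to priors approaching the infimum in the energy, with $v$ a maximizer in the definition of $h_{u,r}(z)$. We get $\mathcal R(K,I)\ge(3\sqrt2-1-2)k\ge k$.

*Third inequality.* Let $k$ belong to the set defining $\tau(K)$. By (4.2), $\{h_{u,r}\ge C_0r\}\subset\{G_u\ge C_0k\}$, so it is $k$-detectable for every $u\in K$. By Proposition 4.1(b), the hypothesis of Proposition 4.3 holds with $A=4C_0$. Hence $\mathcal R(K,\lambda I)\le C\lambda k$. □

### 4.3. Proof of Theorem 2.4.

In this section constants depend only on $d$, and $\nu=V$.

#### 4.3.1. Upper Bounds.

Fix $v\in\mathcal M_V$ and a power of two $t\le N$. Block averaging preserves monotonicity, so $P_tv$ is a competitor in the definition of $\hat u_t$. Therefore

$$E|\hat u_t-P_t\theta|^2-|P_tv-P_t\theta|^2\le2E\langle\epsilon,\hat u_t\rangle.$$

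Write $\hat u_t=P_N\hat u_t+\sum_{t\le\ell<N}Q_\ell\hat u_t$. The first term contributes at most $V\sqrt n$ to $E\langle\epsilon,\hat u_t\rangle$. By Lemma 4.5(b) and (c), applied with $\mathcal B_{2\ell}$, the term of index $\ell$ contributes at most $CVN^{d-1}\ell^{1-d/2}$. Since $d\ge3$, for every $\Sigma\preceq I$,

$$E|\hat u_t-P_t\theta|^2-|P_tv-P_t\theta|^2\le CVN^{d-1}t^{1-d/2}. \tag{4.8}$$

Taking $t=1$ proves the upper bounds in (b) and (c).

For (a), take $t$ as in Section 2.1 and put $k=(N/t)^{d-1}$. Then

$$V\le t^{-(3d-2)/4},\qquad k\asymp N^{d-1}V^{4(d-1)/(3d-2)}.$$

The right side of (4.8) equals $CkVt^{d/2}$, which is at most $Ck$.

Fix $\ell<t$ and write $a=a_\ell\le\frac12$. Let $\Pi_B=1_BQ_\ell$, which is an orthogonal projection. Put $\hat\Pi=\Pi_{\hat B_\ell}$ and $S=\max_{B\in\mathcal B_t}|\Pi_B\theta|$. We have $2\langle\hat\Pi y,\hat\Pi\theta\rangle\ge|\hat\Pi y|^2-|\hat\Pi\epsilon|^2$. With Lemma 4.5(b), this gives

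$$|a\hat\Pi y-Q_\ell\theta|^2-|Q_\ell v-Q_\ell\theta|^2\le-(a-a^2)|\hat\Pi y|^2+a|\hat\Pi\epsilon|^2+CV\sqrt{\ell N^{d-1}}\,S. \tag{4.9}$$

All $B\in\mathcal B_t$ contain the same number of cubes. By stationarity, $\mu=E|\Pi_B\epsilon|^2$ therefore does not depend on $B$. The choice of $\hat B_\ell$ and Lemma 4.5(c) give

$$E|\hat\Pi y|^2\ge S^2+\mu,\qquad E|\hat\Pi\epsilon|^2\le\mu+Ck(t/\ell)^{d/2},\qquad\mu\le dk(t/\ell)^d.$$

Take expectations in (4.9). The terms $\pm a\mu$ cancel. Maximizing over $S$, we obtain the bound

$$C\Big\{\frac{V^2\ell N^{d-1}}a+a^2k(t/\ell)^d+ak(t/\ell)^{d/2}\Big\}\le Ck\,\ell^{(2-d)/4}.$$

This is summable over powers of two. By orthogonality, $E|\tilde\theta-\theta|^2-|v-\theta|^2\le Ck$, which is the upper bound in (a).

For Remark 2.5, let $\theta\in\mathcal M_V$. Lemma 4.5(a), applied to the level sets of $\theta$, gives $|\theta-P_t\theta|^2\le dV^2tN^{d-1}$. Together with (4.8) and $t\asymp V^{-2/d}$, this gives risk at most $CN^{d-1}V^{2-2/d}$ for all $\Sigma\preceq I$. Assouad's lemma [21], applied to an antichain of cubes of side $t$ that each take the value $0$ or $V$, gives the matching bound for $\Sigma=I$.

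#### 4.3.2. Lower Bounds.

Since $\mathcal R$ increases with $V$ and $N$ is large, in (a) and (b) we may assume that $V$ is below any fixed small constant.

**Step 1: Surfaces.** Put $D=d-1$ and $X=\{1,\dots,\lfloor N/(8d)\rfloor\}^D$. Let $M\asymp N^{d-1}$ be the cardinality of $X$. Fix an integer $1\le t\le N/8$. For $\phi:X\to[-t,t]$ that is 1-Lipschitz in the supremum norm, define

$$\Gamma_\phi=\Big\{\Big(x,\ \frac N2-2\sum_{j=1}^Dx_j+\lfloor\phi(x)\rfloor\Big):\ x\in X\Big\}.$$

This set lies in the grid. Its last coordinate is strictly decreasing in $x$, so it is an antichain.

Let $z$ be supported on $\Gamma_\phi$. Let $U$ be the upper set generated by $\Gamma_\phi$, with the points where $z<0$ removed. Only minimal elements are removed, so $U$ is an upper set. Put $v=V1_U$. Put $u=V1_{U_0}$, where $U_0$ is the upper set generated by the surface with $\phi\equiv-t$.

The sets $U$ and $U_0$ differ in at most $2t+1$ points of each line parallel to the last axis. Hence

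$$u,v\in\mathcal M_V,\qquad\langle z,v\rangle=V\sum_{\mathbf i}\max(z_{\mathbf i},0),\qquad|v-u|^2\le CV^2tM. \tag{4.10}$$

**Step 2: Proof of (b).** Let $s$ be a small constant, assume $V\le s^2$, and take $t=\lceil s^2/V\rceil\le N/8$. Choose $j$ uniformly from $\{1,\dots,t\}$, and let $\Gamma_j$ be the surface with $\phi\equiv j$. These surfaces are disjoint.

Let $z$ have independent $N(0,s^2)$ entries on $\Gamma_j$, and put $\theta=u+z$. Let the errors be independent, with variance $1-s^2$ on $\Gamma_j$ and variance $1$ elsewhere.

Given $j$, the vector $y-u$ is standard Gaussian, so $y$ is independent of $j$. It follows that $E(z\mid y)$ equals $(s^2/t)(y-u)$ on $\bigcup_j\Gamma_j$ and vanishes elsewhere. By (4.4) and (4.10),

$$\mathcal R(\mathcal M_V,\mathcal S_{\rm all})\ge M\Big(\sqrt{2/\pi}\,Vs-CV^2t-\frac{s^4}t\Big)\ge MVs\big(\sqrt{2/\pi}-C's\big).$$

For small $s$ this has order $VN^{d-1}$.

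**Step 3: A random surface for (a).** Return to a general $t$. For each scale $\rho\in\{t,t/2,t/4,\dots\}$ and each $c\in\rho\mathbb Z^D$, let

$$\psi_{\rho,c}(x)=\big(1-\|x-c\|_\infty/\rho\big)_+,\qquad b_\rho=2^{-D-3}\rho^{3/2}t^{-1/2}.$$

Put $\phi=\sum_{\rho,c}\eta_{\rho,c}\psi_{\rho,c}$, with independent $\eta_{\rho,c}$ uniform on $[-b_\rho,b_\rho]$. At each scale at most $2^D$ terms are non-zero at any point. So $|\phi|\le t$, and the Lipschitz constant of $\phi$ is at most $\sum_\rho2^{D+1}b_\rho/\rho\le1$.

Let $\phi'$ be an independent copy of $\phi$. Let $E_x$ be the event $\lfloor\phi(x)\rfloor=\lfloor\phi'(x)\rfloor$, and let $L=\sum_{x\in X}1_{E_x}$ be the number of points shared by the two surfaces. With $k=M/t^D$, we claim that for some constant $C_2\ge1$ and all $q\ge1$,

$$E\,L(L-1)\cdots(L-q+1)\le(C_2t^{D-1})^q\,k(k+1)\cdots(k+q-1). \tag{4.11}$$

Fix distinct $x_1,\dots,x_q$, where $q\ge0$. For any other point $x$, let $\Delta\ge1$ be its supremum distance to them, with $\Delta=\infty$ if $q=0$. Let $\rho(x)$ be the largest scale not exceeding $\Delta/2$.

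Some $\psi_{\rho(x),c}$ is at least $\frac12$ at $x$, and this function vanishes at all the $x_i$. Condition on $\phi'$ and on all the other coefficients of $\phi$. This determines the events $E_{x_i}$, while $E_x$ confines $\eta_{\rho(x),c}$ to an interval of length at most $2$. Hence

$$P\Big(E_x\cap\bigcap_iE_{x_i}\Big)\le b_{\rho(x)}^{-1}\,P\Big(\bigcap_iE_{x_i}\Big).$$

If $\rho(x)=\rho<t$, then $1\le\Delta<4\rho$, and there are at most $q(12\rho)^D$ such points. Since $D>3/2$,

$$\sum_xb_{\rho(x)}^{-1}\le\frac M{b_t}+Cq\sum_\rho\rho^{D-3/2}t^{1/2}\le C_2t^{D-1}(k+q).$$

Induction on $q$ proves (4.11).

**Step 4: Proof of (a).** Let $s^4=1/(2C_2t^{d-2})$. Given $\phi$, let $z$ have independent entries $\pm s$, equally likely, on $\Gamma_\phi$. By (4.11) and the negative binomial series,

$$Ee^{\langle z,z'\rangle}=E(\cosh s^2)^L\le E(1+s^4)^L\le(1-C_2t^{D-1}s^4)^{-k}=2^k.$$

Lemma 4.2 and (4.10) now give

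$$\mathcal R(\mathcal M_V,I)\ge MVs\Big(\frac1{\sqrt2}-CVt^{(d+2)/4}-CV^{-1}t^{-(3d-2)/4}\Big).$$

Take $t=\lceil C_3V^{-4/(3d-2)}\rceil$, with $C_3$ so large that the last term in the bracket is at most $\frac14$. Since $V\ge1/N$, we have $t\le N/8$ for large $N$. The middle term is $O(V^{(2d-4)/(3d-2)})$, so it is at most $\frac14$ for small $V$. The regret is therefore at least a constant times $MVs\asymp N^{d-1}V^{4(d-1)/(3d-2)}$.

**Step 5: Proof of (c).** Take $\Sigma=I$ and $\phi\equiv0$. Let $z$ have independent, equally likely entries $\pm1$ on $\Gamma_\phi$, and let $v$ be as in Step 1. Put $\theta=V/2+z$ on $\Gamma_\phi$ and $\theta=v$ elsewhere.

Then $v$ is the point of $[0,V]^n$ nearest to $\theta$, and $|v_{\mathbf i}-\theta_{\mathbf i}|\ge\frac12$ on $\Gamma_\phi$. So every $\hat\theta\in[0,V]^n$ satisfies

$$|\hat\theta-\theta|^2-|v-\theta|^2\ge\sum_{\mathbf i\in\Gamma_\phi}|\hat\theta_{\mathbf i}-v_{\mathbf i}|.$$

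Each summand has mean at least $V$ times the Bayes error for the sign $z_{\mathbf i}$, which is $P(N(0,1)>1)$. So every estimator with values in $\mathcal M_V$, including least squares, has maximal regret at least a constant times $VN^{d-1}$. □

### 4.4. Proof of Proposition 2.6.

(a) Let $\delta=n^{-3/(3p+2)}$, and let $K_\delta$ be a maximal $\delta\sqrt n$-separated subset of $K$. For $\Sigma\preceq I$, Dudley's inequality [23] gives

$$w:=E\max_{v\in K_\delta}\langle\epsilon,v\rangle\le C_p\sqrt n\int_0^\infty\max(x,\delta)^{-p/2}\,dx\le C_p'\sqrt n\,\delta^{1-p/2}.$$

The least squares fit $\hat u$ over $K_\delta$ satisfies $E|\hat u-\theta|^2\le(\operatorname{dist}(\theta,K)+\delta\sqrt n)^2+2w$. Put $\hat\theta=(1-a)\hat u+ay$ with $a=\delta^{2/3}$. Expanding the square and using (2.2),

$$E|\hat\theta-\theta|^2\le\operatorname{dist}^2(\theta,K)+\frac{n\delta^2}a+2w+a^2n.$$

Each of the last three terms is $O(n^{1-4/(3p+2)})$.

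For the lower bound, let $s=c\,n^{-1/(3p+2)}$, $b=4s^3$ and $J=\lceil e^{ns^2}\rceil$. For independent uniform $\omega_1,\dots,\omega_J\in\{\pm1\}^n$,

$$E\,J^{-2}\sum_{i,j}e^{s^2\langle\omega_i,\omega_j\rangle}\le1+e^{ns^4/2}.$$

Fix a realization obeying this bound, and let $K$ be the convex hull of the points $\pm b\omega_j$. One ball of radius $\delta\sqrt n$ covers $K$ when $\delta\ge b$. For $\delta<b$, Maurey's empirical method [23] gives

$$\log\mathcal N(K,\delta\sqrt n)\le\lceil b^2/\delta^2\rceil\log(2J)\le4ns^2(b/\delta)^p\le\delta^{-p},$$

provided $c=c(p)$ is small and $n$ is large. Apply Lemma 4.2 with $u=0$ and $(z,v)=(s\omega_j,b\omega_j)$, where $j$ is uniform. For large $n$,

$$\mathcal R(K,I)\ge n(\sqrt2\,sb-b^2-s^4)-2\ge ns^4.$$

(b) For $v\in\mathcal H_\alpha$ we have $|Q_\ell v|^2\le b_\ell^2:=n(2\ell/N)^{2\alpha}$. The rank of $Q_\ell$ is at most $D_\ell=(N/\ell)^d$. Use the estimator

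$$P_Ny+\sum_{\ell<N}\min\{1,(b_\ell^2/D_\ell)^{1/3}\}\,Q_\ell y.$$

By the Example in Section 2.2, applied on each scale, its regret is at most $1+2\sum_\ell\min\{D_\ell,(b_\ell^4D_\ell)^{1/3}\}$. With $x=N/\ell$, the summand has order $\min\{x^d,n^{2/3}x^{(d-4\alpha)/3}\}$. The sum is $O(n^{d/(2\alpha+d)})$ if $d<4\alpha$, and $O(n^{1-4\alpha/(3d)})$ if $d>4\alpha$.

For $d<4\alpha$, the matching bound is the classical lower bound for the correctly specified model [21]. For $d>4\alpha$, put $b=N^{-\alpha}/2=4s^3$, and let $\omega$ be uniform on $\{\pm1\}^n$. Then $b\omega\in\mathcal H_\alpha$. Lemma 4.2, with $u=0$ and $(z,v)=(s\omega,b\omega)$, gives regret at least $n(\sqrt2\,sb-b^2-s^4)\ge ns^4/2$. □

### 4.5. Other Auxiliary Results.

The first lemma is a standard form of the minimax theorem.

**Lemma 4.4.** *$\mathcal R(K,\lambda I)$ is the supremum of the Bayes regret over finitely supported priors.*

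*Proof.* Bayes regrets are lower bounds for $\mathcal R$. Let $c$ exceed their supremum. For finitely many values of $\theta$, the vectors that dominate the regret vector of some estimator form a convex set. By the separating hyperplane theorem, some estimator has regret at most $c$ at all these values.

Regard estimators as elements of $L^2(N(0,\lambda I);\mathbb R^n)$. For each $\theta$, those with regret at most $c$ form a convex set. This set is closed by Fatou's lemma, hence weakly closed, and for $\theta=0$ it is bounded. By weak compactness, all these sets have a common element. □

The counting in the next lemma is the usual one for monotone functions (compare [11]).

**Lemma 4.5.** *Let $t\le N$ be a power of two and put $k=(N/t)^{d-1}$.*

*(a) An upper set cuts at most $(N/t)^d-(N/t-1)^d\le dk$ cubes of side $t$, and $\mathcal B_t$ has at most $16^k$ members.*

*(b) For a power of two $\ell<t$, $v\in\mathcal M_V$ and $x\in\mathbb R^n$,*

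$$\langle Q_\ell v,x\rangle\le V\sqrt{2d\ell N^{d-1}}\ \max_{B\in\mathcal B_t}|1_BQ_\ell x|.$$

*(c) For such $\ell$ and $\Sigma\preceq I$, the variables $Z_B=|1_BQ_\ell\epsilon|^2$ satisfy*

$$EZ_B\le dk(t/\ell)^d,\qquad E\max_{B\in\mathcal B_t}(Z_B-EZ_B)\le(12+d/2)\,k\,(t/\ell)^{d/2}.$$

*Proof.* (a) Put $T=N/t$. The cubes split into $T^d-(T-1)^d$ chains in the direction $(1,\dots,1)$. If a cube meets $U$, all later cubes of its chain lie inside $U$. So each chain contains at most one cut cube.

The cubes inside $U$, and the cubes meeting $U$, form two upper sets of $\{1,\dots,T\}^d$ that determine the cut cubes. Such an upper set is determined by one monotone lattice path in each of $T^{d-2}$ planar slices. There are thus at most $4^k$ of them, and at most $16^k$ pairs.

(b) We have $v=\int_0^V1_{\{v>a\}}\,da$, and each $U=\{v>a\}$ is an upper set. The array $Q_\ell1_U$ is bounded by one and vanishes outside the cut cubes of side $2\ell$. By (a), these cubes contain at most $2d\ell N^{d-1}$ points. They lie inside a single member of $\mathcal B_t$. The Cauchy–Schwarz inequality gives the claim.

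(c) The projection $1_BQ_\ell$ has rank at most $H=dk(t/\ell)^d$. So $Z_B$ is a sum of at most $H$ independent $\chi_1^2$ variables with weights in $[0,1]$. Hence $EZ_B\le H$, and $\log Ee^{x(Z_B-EZ_B)}\le2Hx^2$ for $0\le x\le\frac14$. By (a), the expected maximum is at most $3k/x+2Hx$. Take $x=\frac14(\ell/t)^{d/2}$. □
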